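# Operator Shifting with Unknown Noise: Three Samples per Row Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator shifting improves the inverse of a noisy matrix by shrinking it, but its guarantees concern a shift factor computed from the true matrix and the true noise law. We ask whether a shift can be learned from the samples that produced the matrix, with no possibility of doing harm, when the noise law is unknown. We consider matrices whose rows are independent averages of $N$ samples, such as the Bellman operator of a sampled Markov chain, and we measure error in the residual norm. For scalar shrinkage the answer is no: once $N\ge 9/(1-\gamma)^2$, every rule, including the bootstrap, is worse than the naive inverse on some chain with discount $\gamma$. If each column receives its own factor, the answer is yes. A closed-form diagonal shift dominates the naive inverse for every $N\ge3$, with constants independent of the dimension, whereas no estimator does so for $N\le2$. For Markov chains we determine exactly which rewards admit an improvement.

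**Key words.** Operator Shifting, Random Matrices, Admissibility, Policy Evaluation.

**AMS subject classifications.** 65F99, 62C15, 62M05.

## 1. Introduction

Suppose that one wants to solve a linear system $Ax=b$ with $A\in\mathbb R^{n\times n}$, but can only observe each row of $A$ through repeated noisy measurements. Averaging these gives a matrix $\hat A$, and the naive solution is $\hat x=\hat A^{-1}b$. The standard example is policy evaluation, where $A=I-\gamma P$ and each row of the transition matrix $P$ is estimated from $N$ observed transitions. Here the law of the noise $\hat A-A$ is just as unknown as $A$ itself.

### 1.1. Operator Shifting

Motivated by the James–Stein estimator [8], Etter and Ying [5, 6] proposed replacing $\hat A^{-1}$ with $(1-\beta)\hat A^{-1}$. For nonsymmetric matrices they proved the following.

**Theorem 1.1** (Informal, Etter and Ying [6]). *If the noise is symmetrically distributed and the right-hand side is isotropic, then the constant $\beta^*$ minimizing the expected squared residual is nonnegative.*

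The factor $\beta^*$ is an oracle quantity, so their algorithm replaces it with a bootstrap estimate. That estimate is correlated with the error it is meant to correct, and Theorem 1.1 does not apply to it. The James–Stein theorem is stronger in just this respect: its estimator uses only the data and wins for every ground truth.

### 1.2. Novel Contributions and Paper Overview

The question of this paper is **whether the samples that define a noisy matrix also suffice to shift its inverse safely.** We divide it into three parts.

1. Can a scalar shrinkage factor be learned without ever increasing the expected error?
2. If not, is there another shift that can, and how many samples does it need?
3. How much of the oracle's improvement does such a shift retain?

We answer (2) in Section 3. It suffices to divide column $k$ of $\hat A^{-1}$ by $1+c\hat s_k$, where $\hat s_k$ estimates the squared residual of that column in all equations *except the $k$-th*. A small explicit $c$ works for every $N\ge3$. The choice $c=1$ works once $N$ exceeds a threshold that does not depend on $n$. No noise symmetry is needed.

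In Section 4 we answer (1) in the negative and show that the hypotheses of Section 3 cannot be dropped. Section 5 addresses (3): to leading order, the diagonal shift matches or exceeds the oracle's improvement on the uniform walks on 2D and 3D grids and on the complete graph tested in [6]. Section 6 treats general right-hand sides and contains the main theorem.

## 2. Related Work

The closest works are [5, 6] and the paper of Tang, Ying and Zhu [11], which studies the same Markov model with a fixed reward. The latter bounds a second-order approximation of the oracle factor and shows that it reduces error for large $N$. In all three papers, error reduction is proved for a factor evaluated at the truth, and the data-driven factor is assessed numerically.

The residual loss of a single equation appears in the statistical *control problem*. Its admissibility theory was developed by Zaman [12] and by Berger, Berliner and Zaman [2] for Gaussian noise with known covariance. Our factors have the same algebraic form as Zellner's estimator of a reciprocal mean [13], except that the variance in them comes from the other equations.

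The classical results for discrete data point away from an improvement. Empirical frequencies are admissible under squared error [1], and Stein's paradox cannot occur when independent problems with finite sample spaces are combined [7]. These results do not apply here, because the residual loss does not split into one estimation problem per row.

Our proofs borrow Schoenberg's representation of radial functions by cosines [9], the induction on supports used in stepwise Bayes arguments [3], and the use of determinant weights to cancel inversion bias [4]. We are not aware of an earlier finite-sample dominance theorem for the inverse of a sampled matrix with unknown noise law.

## 3. Theoretical Guarantees

Let $n\ge2$. An estimator $X$ is a matrix-valued function of the samples. For a right-hand side with second moment matrix $R\succeq0$, its residual error is
$$\mathcal E_R(X)=\mathbb E\operatorname{tr}\big[(AX-I)R(AX-I)^T\big].$$
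We say that $X$ *dominates* $\hat A^{-1}$ if $\mathcal E_R(X)\le\mathcal E_R(\hat A^{-1})$ for every sampling law in the model, with strict inequality for at least one. If no estimator dominates $\hat A^{-1}$, it is *admissible*.

### 3.1. Conditions

1. **Independent Rows.** We observe independent vectors $X_{it}\sim\nu_i$ for $1\le i\le n$ and $1\le t\le N$. Each $\nu_i$ is an arbitrary unknown law on a known compact set $\mathcal X_i\subset\mathbb R^n$. Row $i$ of $A$ is the mean $a_i$ of $\nu_i$, and row $i$ of $\hat A$ is the sample mean $\hat a_i$.
2. **Regularity.** Let $\mathcal K$ be the set of matrices whose $i$-th row lies in the convex hull of $\mathcal X_i$ for each $i$. Every matrix in $\mathcal K$ is invertible.

We measure the conditioning of the model by
$$\kappa=\max_{M,M'\in\mathcal K}\ \max_{i,k}\ |(M'M^{-1})_{ik}|\ \ge 1 .$$
The determinant has constant sign on the convex set $\mathcal K$. Hence, if $M,M'\in\mathcal K$ differ only in row $i$,
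$$(M'M^{-1})_{ii}=\det M'/\det M\in[1/\kappa,\kappa].\tag{3.1}$$

The *Markov model* of [6] is the case $\mathcal X_i=\{e_i-\gamma e_j:1\le j\le n\}$ with $0<\gamma<1$. There the entries of $M^{-1}$ lie in $[0,1/(1-\gamma)]$, so $\kappa\le1/(1-\gamma)$ for every $n$.

### 3.2. The Diagonal Shift

Let $\hat x_k=\hat A^{-1}e_k$. For $c>0$, define
$$\hat s_k=\frac1{N^2}\sum_{i\ne k}\sum_{t=1}^N(X_{it}^T\hat x_k)^2,\qquad \beta_k=\frac{c\hat s_k}{1+c\hat s_k},\qquad \tilde A^{-1}=\hat A^{-1}\operatorname{diag}(1-\beta_k).\tag{3.2}$$
In the Markov model, $\hat s_k$ is $\gamma^2/N$ times the sum, over states $i\neq k$, of the empirical variance of $\hat x_k$ after one step from $i$. The improvement in column $k$ is
$$\mathcal G_k=\mathbb E\|A\hat x_k-e_k\|^2-\mathbb E\|(1-\beta_k)A\hat x_k-e_k\|^2 .$$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Assume the conditions of Section 3.1, and suppose that either*

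*(i) $N\ge3$ and $0<c\le1/(27\kappa^6)$, or*

*(ii) $N\ge C_0\kappa^4$ and $0<c\le1$.*

*Then $\mathcal G_k\ge\frac1{50}\mathbb E\beta_k^2$ for all laws $\nu_1,\dots,\nu_n$ and every $k$.*

### 3.3. Proof

Let $A^{(i)}\in\mathcal K$ denote $\hat A$ with row $i$ replaced by $a_i$. This matrix does not depend on the samples of row $i$. Put $s_k=\sum_{i\ne k}(a_i^T\hat x_k)^2$. The first lemma explains why row $k$ is left out of $\hat s_k$: the correlation between $\beta_k$ and the $k$-th residual then has a favorable sign.

**Lemma 3.2.** *We have $\mathcal G_k\ge\mathbb E[\beta_k(2-\beta_k)s_k-\beta_k^2]$.*

*Proof.* Condition on all rows except row $k$. Let $u=(A^{(k)})^{-1}e_k$ and $W=\hat a_k^Tu$. Then $W>0$ by (3.1), $\mathbb EW=1$, $\hat x_k=u/W$ and $a_k^T\hat x_k=1/W$. Also $\beta_k=\lambda/(W^2+\lambda)$, where $\lambda\ge0$ is fixed by the conditioning. With $h(w)=2\lambda/(w^2+\lambda)^2$, direct expansion gives
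$$\Big(\frac1W-1\Big)^2-\Big(\frac{1-\beta_k}W-1\Big)^2=-\beta_k^2+(1-W)h(W)+\beta_k^2\frac{(1-W)^2}{W^2}.$$
The other equations contribute $\beta_k(2-\beta_k)s_k$, and $(1-W)h(1)$ has mean zero. Therefore
$$\mathcal G_k=\mathbb E\Big[\beta_k(2-\beta_k)s_k-\beta_k^2+(1-W)\big(h(W)-h(1)\big)+\beta_k^2\frac{(1-W)^2}{W^2}\Big].\tag{3.3}$$
The last two terms are nonnegative, since $h$ is nonincreasing on $(0,\infty)$. ∎

**Reduction to one row.** Define
$$\psi(y)=1-\frac1{(1+y)^2},\qquad \chi(y)=\frac y{(1+y)^2}.$$
The function $\psi$ is concave and increasing with $\psi(0)=0$. Hence it is subadditive, and $\psi(ay)\le a\psi(y)$ for $a\ge1$. Moreover $2\chi(y)\le\psi(y)\le2y$, and $\psi(y)\ge y$ for $y\le1/2$. For $y=c\hat s_k$ we have $\beta_k(2-\beta_k)=\psi(y)$ and $\beta_k^2=y\chi(y)$.

Fix $i\ne k$ and condition on all rows except row $i$. Set
$$x^*=(A^{(i)})^{-1}e_k,\qquad v=(A^{(i)})^{-1}e_i,\qquad \epsilon_t=X_{it}^Tx^*,\qquad D_t=X_{it}^Tv .$$
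The pairs $(\epsilon_t,D_t)$ are i.i.d., with $\mathbb E\epsilon_t=0$, $\mathbb ED_t=1$ and $|\epsilon_t|\le\kappa$. By (3.1), there is a constant $d\in[1,\kappa]$ such that $D_t\in[d/\kappa,d]$.

Denote sample means by bars and let $\tau=\bar\epsilon/\bar D$. Then $\hat x_k=x^*-\tau v$, so row $i$ contributes $\tau^2$ to $s_k$. Furthermore,
$$y=c\hat s_k=c\,(Q/\bar D^2+U),\qquad U=\frac1{N^2}\sum_t(\epsilon_t-\tau D_t)^2,$$
where $Q=N^{-2}\sum_{j\ne i,k}\sum_t\big(X_{jt}^T(\bar Dx^*-\bar\epsilon v)\big)^2$ is a fixed positive semidefinite quadratic form in $(\bar D,\bar\epsilon)$. We will prove that
$$\mathbb E[\psi(y)\tau^2]\ge1.02\,c\,\mathbb E[\chi(y)U].\tag{3.4}$$
Removing the conditioning and summing over $i\ne k$ gives $\mathbb E[\psi(y)s_k]\ge1.02\,\mathbb E\beta_k^2$. Theorem 3.1 then follows from Lemma 3.2.

Write $\sigma^2=\mathbb E\epsilon_t^2$, which we may assume positive, and set
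$$V=\frac1{N^2}\sum_t\epsilon_t^2,\qquad \Gamma=V+\bar\epsilon^2 .$$
The variables $\bar\epsilon^2$ and $V$ have the same mean, but we need to compare them under a weight that depends on the same samples. The next lemma does so uniformly in $Q$, which is why $n$ does not enter our bounds. From here on, $C$ denotes absolute constants.

**Lemma 3.3.** *Let $y_0=a_1Q+a_2V$ with constants $a_1,a_2\ge0$, and let $N\ge3$. Then:*

*(a)* $\mathbb E[\psi(y_0)\bar\epsilon^2]\ge\frac19\mathbb E[\psi(y_0)V]$.

*(b)* $\mathbb E[\psi(y_0)\bar\epsilon^2]\ge1.02\,\mathbb E[\chi(y_0)V]+\big(0.01-\frac2{N-1}\big)\mathbb E[\psi(y_0)V]$.

*(c) If $N\ge8$, then* $\mathbb E[\psi(y_0)\Gamma]\le4\,\mathbb E[\psi(y_0)V]$ *and* $\mathbb E[\psi(y_0)\Gamma(\bar D-1)^2]\le\frac{C\kappa^2}N\mathbb E[\psi(y_0)V]$.

*Proof.* We first replace the weight by a cosine. Independently of the samples, draw $w$ with density $we^{-w}$ on $(0,\infty)$. Given $w$, draw a centered Gaussian vector $\xi\in\mathbb R^2$ with covariance form $2wa_1Q$, and independent standard Gaussians $g_t$. Let
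$$\ell_t=N^{-1}\big(\xi_1D_t+\xi_2\epsilon_t+\sqrt{2wa_2}\,g_t\epsilon_t\big),\qquad L=\sum_t\ell_t,\qquad \rho=1-\cos L .$$
Given $w$ and the samples, $L$ is centered Gaussian with variance $2wy_0$. Hence
$$\mathbb E[\rho\mid\text{samples}]=\psi(y_0),\qquad \mathbb E[1-\cos2L\mid\text{samples}]=\psi(4y_0).\tag{3.5}$$
We now condition on $(w,\xi)$, so that the triples $(\ell_t,\epsilon_t,D_t)$ are i.i.d. Each inequality obtained for $\rho$ is then averaged using (3.5).

Write $\mathbb Ee^{\mathrm i\ell_1}=re^{\mathrm i\varphi}$ with $r\in[0,1]$, and put $\ell=\ell_1-\varphi$, $\theta=N\varphi$, $m=N-1$ and $z=r^m$. Define $\alpha\in[0,2]$ by $\alpha\sigma^2=\mathbb E[\epsilon_1^2(1-\cos(\theta+\ell))]$. Independence gives
$$J:=\mathbb E[\rho\epsilon_1^2]=\sigma^2(1-z+\alpha z)\ge\tfrac12\alpha\sigma^2(1+z).\tag{3.6}$$
We have $N\,\mathbb E[\rho V]=J$ and $N\,\mathbb E[\rho\bar\epsilon^2]=J-\delta$, where
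$$\delta=-m\,\mathbb E[\rho\epsilon_1\epsilon_2]=mr^{m-1}\operatorname{Re}(Z^2),\qquad Z=\mathbb E[\epsilon_1e^{\mathrm i(\theta/2+\ell)}].$$
Since $\mathbb E\epsilon_1=0$,
$$\operatorname{Re}Z=\mathbb E\big[\epsilon_1\big(\cos(\tfrac\theta2+\ell)-\cos\tfrac\theta2\big)\big]=-2\,\mathbb E\big[\epsilon_1\sin\tfrac{\theta+\ell}2\,\sin\tfrac\ell2\big].$$
By Cauchy–Schwarz, $\operatorname{Re}(Z^2)\le(\operatorname{Re}Z)^2\le\alpha\sigma^2(1-r)$. Thus
$$\delta\le\alpha\sigma^2\,mr^{m-1}(1-r).\tag{3.7}$$

(a) We have $mr^{m-1}(1-r)\le\frac49(1+z)$. For $m=2$ this is the inequality $11r^2-9r+2\ge0$. For $m\ge3$ the left side is at most $(1-1/m)^{m-1}\le\frac49$. So (3.6) and (3.7) give $\delta\le\frac89J$.

(b) The AM–GM inequality gives $1-r^m\ge m(1-r)r^{(m-1)/2}$, and so
$$mr^{m-1}(1-r)=mr^m(1-r)+mr^{m-1}(1-r)^2\le z\log(1/z)+1/m .$$
Next we claim that $\alpha z\log(1/z)\le0.45\,(1-z+\alpha z)^2$. For $z\ge1/3$, this follows from $(1-z+\alpha z)^2\ge4\alpha z(1-z)$ and $\log(1/z)\le1.8(1-z)$. For $z=e^{-x}\le1/3$, the ratio $\alpha z\log(1/z)/(1-z+\alpha z)^2$ increases in $\alpha\in[0,2]$ and equals $x/(1+\cosh x)$ at $\alpha=2$. The tangent line at $x=1.54$ shows that $1+\cosh x\ge2.225x$, which proves the claim.

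Combining these bounds with (3.6), (3.7) and Cauchy–Schwarz,
$$\delta\le0.45\,J^2/\sigma^2+2J/m\le0.45\,\mathbb E[\rho^2\epsilon_1^2]+2J/m .$$
Since $\rho-0.45\rho^2=0.1\rho+0.225(1-\cos2L)$, averaging yields
$$\mathbb E[\psi(y_0)\bar\epsilon^2]\ge\mathbb E\big[\big((0.1-2/m)\psi(y_0)+0.225\,\psi(4y_0)\big)V\big].$$
Finally, $\psi(4y)\ge3.75\chi(y)$ for all $y\ge0$, because
$$8(1+2y)(1+y)^2-3.75(1+4y)^2=16(y-0.8)^2(y+0.35)+0.72y+0.666 .$$
Hence $0.09\psi(y_0)+0.225\psi(4y_0)\ge1.02\chi(y_0)$, and (b) follows.

(c) Any centered variable $f$ satisfies $|\mathbb Efe^{\mathrm i\ell_1}|^2\le(1-r^2)\mathbb Ef^2$. Therefore $|\delta|\le mr^{m-1}(1-r^2)\sigma^2\le2\sigma^2(1-z)\le2J$, which gives the first bound.

For the second, it suffices to show that
$$\sum_{s,t,s',t'}\big|\mathbb E[\rho\,\epsilon_s\epsilon_t(D_{s'}-1)(D_{t'}-1)]\big|\le C\kappa^2N^2J .$$
There are $O(N^2)$ terms with at most two distinct indices, and each is at most $\kappa^2J$. For $j=1,2$ there are $O(N^{j+2})$ terms with $j+2$ distinct indices, of which exactly $2j$ occur once. In such a term the constant in $\rho=1-\cos L$ contributes nothing. Factoring $e^{\mathrm iL}$ over the samples then bounds the term by $\kappa^2\sigma^2(1-r^2)^jr^{N-4}$. With $x=N(1-r)$ and $N\ge8$,
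$$N^j(1-r^2)^jr^{N-4}\le(2x)^je^{-x/2}\le C(1-e^{-x/2})\le C(1-z).$$
Since $\sigma^2(1-z)\le J$, the proof is complete. ∎

For small $N$, the variable $U$ can vanish when $V$ does not, so we need one more estimate.

**Lemma 3.4.** *We have $U\le\kappa V$. If $N\ge3$, then $\mathbb EU^2\le9\kappa^6\,\mathbb E[U\tau^2]$.*

*Proof.* The number $\tau$ minimizes $\sum_t(\epsilon_t-\tau D_t)^2/D_t$. Comparing with the value at zero and using $D_t\in[d/\kappa,d]$ gives $U\le\kappa V$.

Let $\omega_{st}=\epsilon_sD_t-\epsilon_tD_s$, $T=\sum_t\epsilon_t$, $\mu_4=\mathbb E\epsilon_1^4$ and $q=\mathbb E[\epsilon_1D_1]$. Since $q^2\le\sigma^2\operatorname{Var}D_1$,
$$\mathbb E\omega_{12}^2=2(\sigma^2\mathbb ED_1^2-q^2)\ge2\sigma^2 .$$
The variable $H=\omega_{12}(\epsilon_1+\epsilon_2)$ is antisymmetric in the two samples. Hence $\mathbb EH^2\ge2\mathbb EH_1^2$, where
$$H_1=\mathbb E[H\mid\epsilon_1,D_1]=\epsilon_1^2+(q\epsilon_1-\sigma^2D_1).$$
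The term in parentheses has second moment $\frac12\sigma^2\mathbb E\omega_{12}^2$. It follows that $\mu_4\le\mathbb EH^2+\sigma^2\mathbb E\omega_{12}^2$. Using $N\ge3$ and $\mu_4\ge\sigma^4$,
$$\begin{aligned}\mathbb E[\omega_{12}^2T^2]&=\mathbb EH^2+(N-2)\sigma^2\mathbb E\omega_{12}^2\ \ge\ \mu_4+2(N-3)\sigma^4\\&\ge\tfrac13\big(\mu_4+(N-1)\sigma^4\big)=\tfrac13N^3\,\mathbb EV^2 .\end{aligned}$$
Replacing each $\epsilon_t$ by $\epsilon_t-\tau D_t$ leaves $\omega_{st}$ unchanged, so Lagrange's identity gives $\sum_{s<t}\omega_{st}^2\le\kappa^2N^3U$. Also $\tau^2\ge T^2/(\kappa N)^2$. Therefore
$$\mathbb E[U\tau^2]\ge\frac{N-1}{6N\kappa^4}\,\mathbb EV^2\ge\frac{\mathbb EU^2}{9\kappa^6}.\qquad∎$$

*Proof of Theorem 3.1.* It remains to verify (3.4).

**Case (i).** Write $y=y_1+y_2$ with $y_1=cQ/\bar D^2$ and $y_2=cU$. Take $y_0=cQ/d^2$, so that $y_0\le y_1\le\kappa^2y_0$. Lemma 3.3(a) and $U\le\kappa V$ give
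$$\mathbb E[\psi(y_1)U]\le\kappa^3\mathbb E[\psi(y_0)V]\le9\kappa^3\mathbb E[\psi(y_0)\bar\epsilon^2]\le9\kappa^5\mathbb E[\psi(y)\tau^2].$$
Since $y_2\le c\kappa^3/N\le1/2$, Lemma 3.4 gives
$$\mathbb E[\psi(y_2)U]\le2c\,\mathbb EU^2\le18\kappa^6\mathbb E[y_2\tau^2]\le18\kappa^6\mathbb E[\psi(y)\tau^2].$$
Adding these, $2c\,\mathbb E[\chi(y)U]\le c\,\mathbb E[\psi(y)U]\le27c\kappa^6\mathbb E[\psi(y)\tau^2]$. This implies (3.4).

**Case (ii).** Let $\eta\in(0,1/2)$, suppose that $N\ge\kappa^4/\eta^3$, and take $y_0=c(Q+V)$. The triangle inequality gives $|\sqrt U-\sqrt V|\le\kappa|\bar\epsilon|/\sqrt N\le\eta|\bar\epsilon|$, so $|U-V|\le2\eta\Gamma$.

If $|\bar D-1|\le\eta$, then $|\tau^2-\bar\epsilon^2|\le C\eta\Gamma$ and $|y-y_0|\le C\eta(y_0+c\bar\epsilon^2)$. Both $\psi$ and $\psi-\chi=y/(1+y)$ are concave, increasing and zero at zero. Their chords from $y_0$ therefore have slope at most $\psi(y_0)/y_0\le2$, and so
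$$|\psi(y)-\psi(y_0)|+|\chi(y)-\chi(y_0)|\le C\eta\big(\psi(y_0)+c\bar\epsilon^2\big).$$
If $|\bar D-1|>\eta$, we use instead $\psi(y)\tau^2\ge0$ and $y\le2\kappa^2y_0+2\eta c\bar\epsilon^2$. The latter gives $\chi(y)U\le C(\kappa^2\psi(y_0)+\eta c\bar\epsilon^2)\Gamma$. In both cases,
$$\begin{aligned}\psi(y)\tau^2-1.02\chi(y)U\ \ge\ &\psi(y_0)\bar\epsilon^2-1.02\chi(y_0)V\\&-C\Big[\Big(\eta+\frac{\kappa^2(\bar D-1)^2}{\eta^2}\Big)\psi(y_0)+\eta c\bar\epsilon^2\Big]\Gamma .\end{aligned}$$
Expanding moments gives $\mathbb E[\bar\epsilon^2V]=\mathbb EV^2$ and $\mathbb E\bar\epsilon^4\le3\mathbb EV^2$. As $cV\le\kappa^2/N\le1/2$, we obtain $c\,\mathbb E[\bar\epsilon^2\Gamma]\le4\mathbb E[\psi(y_0)V]$. Lemma 3.3(b) and (c) now yield
$$\mathbb E[\psi(y)\tau^2-1.02\chi(y)U]\ge\Big(0.01-\frac2{N-1}-C\eta\Big)\mathbb E[\psi(y_0)V].$$
The right side is nonnegative for a small absolute $\eta$. Since $c\le1$, (3.4) holds with $C_0=\eta^{-3}$. ∎

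**Corollary 3.5.** *In the setting of Theorem 3.1, $\mathcal E_I(\tilde A^{-1})<\mathcal E_I(\hat A^{-1})$ unless every $\nu_i$ is concentrated on a line through the origin. In the Markov model, the inequality is strict for every non-deterministic chain.*

*Proof.* If $\nu_i$ is not so concentrated, then with positive probability some $X_{it}$ is not a multiple of $\hat a_i$. In that event $X_{it}^T\hat A^{-1}$ is not a multiple of $e_i^T$, so $\beta_k>0$ for some $k\ne i$. In the Markov model, distinct points of $\mathcal X_i$ are never proportional. ∎

## 4. The Necessity of Conditions

### 4.1. The Necessity of a Non-Scalar Shift

With independent rows, the scalar *oracle* always shrinks. Indeed, let $M=A\hat A^{-1}$. In the notation of Lemma 3.2, Jensen's inequality gives $\mathbb EM_{kk}=\mathbb E[1/W]\ge1$, much as in [5]. Thus $\mathbb E\|M\|_F^2\ge\mathbb E\operatorname{tr}M$, with equality only if $M=I$ almost surely. So $\beta^*>0$ whenever there is any noise. Nevertheless, this shrinkage cannot be learned safely.

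**Theorem 4.1.** *Consider the Markov model with $N\ge9/(1-\gamma)^2$. Let $\hat\beta\ge0$ be any function of the samples that is not identically zero. Then $\mathcal E_I((1-\hat\beta)\hat A^{-1})>\mathcal E_I(\hat A^{-1})$ for some transition matrix $P$.*

In particular, this applies to the exact bootstrap factor of [6], which is $\beta^*$ evaluated at the empirical transition matrix $\hat P$.

*Proof.* The excess loss is $-2\hat\beta F+\hat\beta^2\|M\|_F^2$, where $F=\|M\|_F^2-\operatorname{tr}M$. Also $\|M\|_F\ge1$, because $M\mathbf 1=\mathbf 1$. Give the rows of $P$ independent Dirichlet priors with parameters $\frac N3e_i+\eta\mathbf 1$. We show that, for every sample, the posterior mean of $F$ has a nonpositive limit as $\eta\downarrow0$. The sample space is finite, so the prior mean of the excess error is then positive for small $\eta$, which proves the theorem.

Let $G=(1-\gamma)\hat A^{-1}$, with rows $G_i$, and let $w_i=1-G_{ii}$. The row $G_j$ is the law of the $\hat P$-chain started at $j$ and stopped at an independent geometric time. Let $u_j$ be the probability that it has visited $i$ by then. We have $G_{ji}=u_jG_{ii}$ and $G_j=u_jG_i+(1-u_j)\pi_j$ for some probability vector $\pi_j$. Hence $\|G_j-G_i\|^2\le2(1-u_j)$. The $(i,i)$ entry of $\hat AG=(1-\gamma)I$ gives
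$$\gamma\sum_j\hat P_{ij}(1-u_j)=(1-\gamma)w_i/G_{ii}\le w_i .$$

In the limit, the posterior of row $i$ of $P$ has mean $\frac34\hat P_i+\frac14e_i$ and total parameter $4N/3$. The row $M_i=(G_i-\gamma\sum_jP_{ij}G_j)/(1-\gamma)$ therefore has mean $\frac34e_i+\frac14G_i$. Its total variance is at most
$$\frac{\gamma^2}{(1-\gamma)^2}\cdot\frac3{4N}\cdot\frac34\sum_j\hat P_{ij}\|G_j-G_i\|^2\le\frac{9w_i}{8N(1-\gamma)^2}\le\frac{w_i}8 .$$
Finally, $F=\sum_i(\|M_i-e_i\|^2+M_{ii}-1)$ and $\|G_i-e_i\|^2\le2w_i$. So the limiting posterior mean of $F$ is at most $\sum_i(w_i/8+w_i/8-w_i/4)=0$. ∎

### 4.2. The Necessity of Three Samples

**Proposition 4.2.** *If $N\le2$, then $\hat A^{-1}$ is admissible for every $R\succeq0$.*

*Proof.* Suppose that $\mathcal E_R(X)\le\mathcal E_R(\hat A^{-1})$ for all laws. We show that $XR=\hat A^{-1}R$ on every sample, by induction on the number $q$ of rows containing two distinct observations.

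Given such a sample, let the $\nu_i$ be its empirical laws. Any sample of positive probability under these laws either has fewer than $q$ such rows or satisfies $\hat A=A$. On samples of the first kind the two losses agree, by induction. On those of the second kind, which include the given one, the naive loss is zero. The loss of $X$ must therefore vanish there too, which means $XR=A^{-1}R=\hat A^{-1}R$. ∎

### 4.3. The Importance of Independence and Conditioning

Fix $c>0$ and $N\ge3$. In each of the following examples with $n=2$, the shift (3.2) increases the error. Both have $\beta_2=0$, so only the first column matters.

*Dependent rows.* Let each sampled matrix be $I+(e_1+e_2)e_1^T$ with probability $p$, and $I$ otherwise. With no rare sample, $\beta_1=0$. With exactly one, $\beta_1>0$ and $\hat x_1=(N,-1)/(N+1)$. Since $\|\hat x_1\|^2<e_1^T\hat x_1$, shrinking $\hat x_1$ increases its loss at $A=I$. The excess error is thus a positive multiple of $p$, plus $O(p^2)$.

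*Large $\kappa$.* Let the first row always be $(1,0)$. Let the second be $(\pm1,H)$ with probability $1/H$ each, and $(0,1)$ otherwise, so that $\kappa=H$ for $H\ge2$. Here $W=1$ in (3.3) and $s_1\le9/H^2$. Since $\beta_1=0$ without a rare sample, $\mathbb E[\beta_1(2-\beta_1)s_1]=O(H^{-3})$. With probability of order $H^{-2}$ there are exactly two rare samples of opposite signs, and then $\hat s_1=2/N^2$. Hence $\mathcal G_1<0$ for large $H$, and either $c$ or $N$ must depend on $\kappa$.

## 5. The Small Noise Regime

We now compare the size of the improvement with that of an oracle. Let $\mathcal G_k^*$ be the improvement from the best constant factor for column $k$, chosen with knowledge of the true laws. The sum $\sum_k\mathcal G_k^*$ is at least the improvement achieved by $\beta^*$. Define
$$\sigma_{ik}^2=\operatorname{Var}(X_{i1}^TA^{-1}e_k),\qquad S_k=\sum_{i\ne k}\sigma_{ik}^2 .$$

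**Proposition 5.1.** *Fix the laws $\nu_i$ and take $c=1$. As $N\to\infty$,*
$$N^2\mathcal G_k\to S_k^2+8S_k\sigma_{kk}^2,\qquad N^2\mathcal G_k^*\to(S_k+2\sigma_{kk}^2)^2 .$$

*Proof.* We have $s_k=\sum_{i\ne k}((a_i-\hat a_i)^T\hat x_k)^2$ and $W-1=(\hat a_k-a_k)^Tu$. So $Ns_k$ and $N(1-W)^2$ are bounded in $L^2$, and their means tend to $S_k$ and $\sigma_{kk}^2$. The variables $N\beta_k$ and $N\lambda$ converge boundedly and almost surely to $S_k$. By the mean value theorem, $N(h(W)-h(1))$ equals $1-W$ times a variable converging boundedly to $8S_k$. Substituting into (3.3) gives the first limit.

For the second, minimizing a quadratic gives
$$\mathcal G_k^*=\big(\mathbb E[s_k+W^{-2}-W^{-1}]\big)^2\big/\,\mathbb E[s_k+W^{-2}].$$
The denominator tends to $1$, and $N\,\mathbb E[W^{-2}-W^{-1}]=N\,\mathbb E[(1-W)^2(1+W)/W^2]\to2\sigma_{kk}^2$. ∎

Thus the learned shift is asymptotically at least as good as the oracle whenever $S_k\ge\sigma_{kk}^2$ for all $k$. For the uniform walks on periodic 2D and 3D grids in [6], symmetry gives $\sigma_{kk}^2=0$, and the two limits coincide.

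For the complete graph, $P_{ij}=1/n$, all the $\sigma_{ik}^2$ are equal, and
$$\frac{\mathcal G_k}{\mathcal G_k^*}\to\frac{(n-1)(n+7)}{(n+1)^2}.$$
This exceeds $1$ for $n\ge3$. The learned factor can beat the oracle because it shrinks more on those samples where the column has overshot.

## 6. Main Theorem for More General Right-Hand Sides

A nonsingular $R$ can be handled by multiplying the shift by $R^{-1}$, as in [6] and in Shinozaki's lemma on quadratic losses [10]. A singular $R$, such as that of a single deterministic reward, needs a different construction.

**Theorem 6.1** (Main Theorem).

*(a) In the setting of Theorem 3.1, let $R\succ0$ have smallest eigenvalue $\mu$. Then $X=\hat A^{-1}-\mu\hat A^{-1}\operatorname{diag}(\beta_k)R^{-1}$ satisfies, for all laws,*
$$\mathcal E_R(X)\le\mathcal E_R(\hat A^{-1})-\frac\mu{50}\sum_k\mathbb E\beta_k^2 .$$

*(b) In the Markov model, with any $n\ge2$, $\gamma\in(0,1)$ and $R\succeq0$, some estimator dominates $\hat A^{-1}$ if and only if $N\ge3$ and the range of $R$ contains a non-constant vector.*

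*Proof.* (a) Let $E=A\hat A^{-1}-I$ and $B=A\hat A^{-1}\operatorname{diag}(\beta_k)$. The excess loss is
$$-2\mu\operatorname{tr}(EB^T)+\mu^2\operatorname{tr}(BR^{-1}B^T)\le\mu\big(\|E-B\|_F^2-\|E\|_F^2\big).$$
The right side has mean $-\mu\sum_k\mathcal G_k$, and Theorem 3.1 applies.

(b) Necessity follows from Proposition 4.2 and the identity $\hat A^{-1}\mathbf 1=A^{-1}\mathbf 1$. For sufficiency, the error splits over an orthonormal eigenbasis of $R$, and an estimator may be specified separately on each eigenvector. It therefore suffices to dominate $\hat x=\hat A^{-1}b$ for one non-constant $b$.

Constant rewards are solved exactly, so we may subtract a constant and assume that $\max_ib_i=0$. Choose $j$ and $l$ with $b_j=0>b_l$, and let $b_*$ be the smallest nonzero $|b_i|$. Let $K$ count the observed transitions from $j$ to itself. Let $\Omega$ be the event that all observed transitions from states $i\ne j$ with $b_i=0$ lead to $l$. We use the estimator $(1-\beta)\hat x$, where
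$$\beta=c\,\phi\det\hat A,\qquad \phi=K(N-K)\mathbf 1_\Omega .$$
With $\zeta=A\hat x-b$, the excess loss is
$$-2\beta\|\zeta\|^2-2\beta\,b^T\zeta+\beta^2\|A\hat x\|^2.\tag{6.1}$$

The middle term has mean zero. Indeed, if $b_i\ne0$, then $\phi$ does not depend on row $i$. By Cramer's rule, $\zeta_i\det\hat A$ is affine in $\hat a_i$ when the other rows are fixed, and it vanishes at $\hat a_i=a_i$.

To bound the first term, condition on all rows except row $j$. We may assume that $\Omega$ holds and that $p=P_{jj}\in(0,1)$, since otherwise $\phi=0$. Define $\epsilon_t$ and $D_t$ for row $j$ as in Section 3.3, now with $x^*=(A^{(j)})^{-1}b$. Then $\zeta_j=-\bar\epsilon/\bar D$.

The Bellman equations give $x^*\le0$ and $x_i^*\le-\gamma b_*$ for all $i\ne j$. Hence $x_j^*\le-\gamma^2b_*(1-p)$. On a self-transition $\epsilon_t=(1-\gamma)x_j^*$, and $\mathbb E\epsilon_t=0$, so
$$\mathbb E[\bar\epsilon\mid K]=\Delta\,\frac{K-Np}N,\qquad |\Delta|=\frac{(1-\gamma)|x_j^*|}{1-p}\ge(1-\gamma)\gamma^2b_* .$$
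Weighting the law of $K$ by $K(N-K)$ turns it into $1+\operatorname{Bin}(N-2,p)$. For $N\ge3$ this gives
$$\frac{\mathbb E[\phi(K-Np)^2]}{\mathbb E\phi}=(1-2p)^2+(N-2)p(1-p)\ge\frac14 .$$
By Jensen's inequality, $\mathbb E[\phi\zeta_j^2]\ge\Delta^2\,\mathbb E\phi/(2\kappa N)^2$.

Finally, $\det\hat A$ lies between two positive constants, and $\phi$ and $\|A\hat x\|$ are bounded, all uniformly in $P$. So the mean of (6.1) is at most $(-c\,C_1+c^2C_2)\mathbb E\phi$, with $C_1,C_2>0$ independent of $P$. For $0<c<C_1/C_2$ this is nonpositive, and it is negative whenever all entries of $P$ are positive. ∎

## 7. Conclusion

We have shown that operator shifting admits a guarantee of James–Stein type when the noise law is unknown. For independently sampled rows, the guarantee requires three samples per row and no symmetry. Scalar shrinkage cannot provide it in general, even though the scalar oracle always helps. A diagonal shift does provide it, and can improve on that oracle.

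Several points remain open. The powers of $\kappa$ in Theorem 3.1 are not optimized, and the theorem does not certify $c=1$ at the sample sizes used in the experiments of [6]. Theorem 4.1 does not cover scalar factors that are sometimes negative. The estimator in Theorem 6.1(b) settles admissibility, but its improvement may be very small. It would be useful to find a rule for a single reward whose improvement has the order found in Section 5.
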